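# How Many Reheatings Does the Tempered EM Need? The Symmetric Mixture of Two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

The tempered EM algorithm raises the conditional probabilities of the E step to a power $1/T_n$. Lartigue, Durrleman and Allassonnière showed, under regularity hypotheses, that every temperature profile $T_n\to1$ keeps the convergence guarantees of EM. They also observed that oscillating profiles escape bad initialisations better than decreasing ones. In this paper, we determine whether the amount of oscillation needed can be bounded, for the model $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$ fitted to an arbitrary sample of $N$ points. We consider the samples and initialisations from which some profile leads to the global maximum of the likelihood, and count the reheatings required in the worst case. This number is zero for $d=1$. For $d=2$, it is finite for each $N$ and tends to infinity with $N$. For $d\ge3$, it is infinite as soon as $N$ exceeds an absolute constant. We also show that any finite list of temperatures is the key to some planar distribution. For large samples and most initial directions, a profile can succeed only if it approximately visits the list in order, and holding each temperature long enough does succeed. The samples in these lower bounds are constructed, not drawn from the fitted model, and the constants are not explicit.

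## 1 Introduction

The Expectation Maximisation (EM) algorithm of Dempster, Laird and Rubin [1] increases the likelihood at every step, but the stationary point it approaches depends on its initialisation. To weaken this dependence, Ueda and Nakano [2] tempered the E step, with a temperature that decreases to 1. Naim and Gildea [3] let the temperature dip below 1 before returning, and Allassonnière and Chevallier [4] used damped oscillations in a stochastic version.

Lartigue, Durrleman and Allassonnière [5] proved that, for regular exponential models, the tempered EM ("tmp-EM") approaches the stationary points under any profile tending to 1. In their experiments, an oscillating profile recovers the clusters much more often than a decreasing one. They conclude by proposing a search for efficient profiles with few hyper-parameters. Their theorem does not say which stationary point is found. It thus leaves open whether oscillations are ever indispensable, and whether a limited number of them always does as well as an arbitrary profile.

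The lower bounds that we know for EM concern a fixed temperature. Jin et al. [6] exhibited mixtures of three or more Gaussians that trap the ordinary EM. Balanov and Bendory [7] recently showed that, for population EM on the line, such traps vanish when the weights are free. For two symmetric components and a correctly specified model, population EM converges from almost every initialisation [8, 9]. Serov, Balanov and Bendory [10] describe the landscape under a fixed mismatched variance, which acts as a temperature, and Fogliani, Loureiro and Gabrié [11] analyse annealed variational inference on Gaussian mixtures. For Simulated Annealing, optimal schedules need not be monotone [12, 13], but those results concern efficiency. To our knowledge, no earlier work bounds the number of oscillations that tmp-EM needs in order to reach the maximum at all.

In this paper, we study this number for the balanced mixture of two Gaussians with opposite means and identity covariance, fitted to an arbitrary sample. The answer depends on the dimension. In the plane, the required number of reheatings is bounded in terms of the sample size, although every finite temperature pattern is needed for some sample. From dimension three, no bound exists, even for a fixed and sufficiently large number of observations in a fixed bounded set. In those dimensions, a profile with a bounded number of oscillations cannot replace the general profiles allowed in [5], even if it is chosen with full knowledge of the data.

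Several ideas come from elsewhere. The three-dimensional example is a flashing ratchet, a mechanism from statistical physics in which alternating periodic potentials produce transport [14]. The samples are built by ridge function approximation, using the duality argument of Cybenko [15] and a Fourier representation as in Barron [16]. The planar upper bound uses o-minimality [17, 18], and is similar in spirit to the finiteness of switchings for planar analytic control systems [19].

In Section 2.1, we state the main theorem. Section 2.2 builds samples with a prescribed dynamics. We treat the plane in Section 2.3 and higher dimensions in Section 2.4. Section 3 draws the consequences for the profiles in use, and Section 4 concludes. The longer proofs are in Appendix A.

## 2 Materials and Methods

### 2.1 Counting the Reheatings

#### 2.1.1 Context and Motivation

We observe $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$ and fit $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$. Define

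$$\Psi(u):=\frac1N\sum_{i=1}^N\ln\cosh\langle x^{(i)},u\rangle,\qquad \ell(\theta):=\Psi(\theta)-\tfrac12|\theta|^2,\qquad \ell^*:=\max\ell .$$

Up to a constant, $\ell$ is the log-likelihood per observation. At temperature $T$, the latent sign of $x^{(i)}$ has conditional mean $\tanh(\langle x^{(i)},\theta\rangle/T)$. Hence tmp-EM reads

$$\theta_{n+1}=\nabla\Psi(\theta_n/T_n).\tag{1}$$

This model satisfies the hypotheses of [5]. The iterates are bounded, so the truncation used there is inactive when its first compact set is large enough. Since $\nabla\Psi$ is odd, a negative temperature only changes the sign of the iterates. We therefore take $T_n>0$; our statements apply to $|T_n|$ otherwise.

When $T_n=1$, the convexity of $\Psi$ gives

$$\ell(\theta_{n+1})-\ell(\theta_n)\ge\tfrac12|\theta_{n+1}-\theta_n|^2=\tfrac12|\nabla\ell(\theta_n)|^2 ,\tag{2}$$

so the limit points of the ordinary EM are stationary.

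A *profile* is a positive sequence $T_n\to1$. It is *successful*, for a given sample and $\theta_0$, if $\ell(\theta_n)\to\ell^*$. A *reheating* is a maximal run of positive terms among the non-zero increments $T_{n+1}-T_n$.

A sequence has at least $m$ *upcrossings* of $[a,b]$ if there are times $n_1<n_1'<\dots<n_m<n_m'$ with $T_{n_j}<a$ and $T_{n_j'}>b$. It then has at least $m$ reheatings.

For each sample and initialisation that admit a successful profile, take the least number of reheatings of such a profile. Let $R_d(N)$ be the supremum of these numbers over samples of $N$ points in $\mathbb R^d$ and over initialisations.

#### 2.1.2 Theorem

**Theorem 1.** *For the model $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$:*

1. *$R_1(N)=0$ for every $N$;*
2. *$R_2(N)<\infty$ for every $N$, and $R_2(N)\to\infty$ as $N\to\infty$;*
3. *there is $N_0$ such that $R_d(N)=\infty$ for all $d\ge3$ and $N\ge N_0$.*

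We deduce this in Section 3.1 from the more precise results below.

### 2.2 Samples with a Prescribed Dynamics

#### 2.2.1 Context and Motivation

Write $v_n:=\theta_n/|\theta_n|$ for the direction, and call $r_n:=|\theta_n|/T_n$ the *radius* of step $n$. Then

$$v_{n+1}=\Phi_{r_n}(v_n),\qquad \Phi_r(v):=\frac{\nabla\Psi(rv)}{|\nabla\Psi(rv)|}.$$

Choosing the temperatures amounts to choosing the radii. A rotation-invariant distribution leaves every direction fixed. We perturb such a distribution so that different radii move the direction along different, prescribed, gradient fields.

Let $d\in\{2,3\}$, let $Q$ be the uniform law on the sphere of radius $\sigma$, and set

$$G(r):=\int x_1\tanh(rx_1)\,Q(dx).$$

The function $G$ is increasing, strictly concave, bounded by $\sigma$ and comparable to $\min(r,1)$, with $G'(0)=\sigma^2/d$. For $0<T<\sigma^2/d$, the equation $G(\rho)=T\rho$ has one positive root $\rho(T)$, which decreases with $T$.

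Let $e$ be the last basis vector. A *potential* is a function

$$V(u)=\ln\cosh\langle e,u\rangle+H(u),$$

where $H$ is even, smooth and compactly supported in $\mathbb R^d\setminus\{0\}$. Let $\Pi_v$ be the orthogonal projection on $v^\perp$. We say that $\Psi$ is *$(\varepsilon,\delta)$-adapted to $V$* if, for all $r>0$ and all unit vectors $v$,

$$\big|\Pi_v(\nabla\Psi-\varepsilon\nabla V)(rv)\big|\le\delta\varepsilon\,G(r),\qquad \big|\langle v,\nabla\Psi(rv)\rangle-G(r)\big|\le\delta\,G(r).\tag{3}$$

Requiring (3) for all $r$ is what lets us exclude every profile, including those with extreme temperatures. For a measure $\nu$, write $\Psi_\nu(u):=\int\ln\cosh\langle x,u\rangle\,\nu(dx)$.

#### 2.2.2 Proposition

**Proposition 2.** *Let $V$ be a potential and $\delta>0$. For every small enough $\varepsilon>0$, there is a compactly supported law $P$ with the following property. For i.i.d. observations from $P$, almost surely, $\Psi$ is $(\varepsilon,\delta)$-adapted to $V$ for all large $N$.*

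*If $d=2$, we can also arrange that $\Psi_P=\Psi_Q+\varepsilon W$, where $W$ is smooth and independent of $\varepsilon$, and $|\partial_\varphi^2(W-V)|\le\delta$ on $\{|u|\le2\sigma\}$. Here $\varphi$ is the polar angle.*

#### 2.2.3 Sketch of Proof

Fourier inversion writes $\nabla H$ as a superposition of ridge functions. Each of them is approximated, on the whole line, by combinations of dilates of $\tanh$. This produces a signed measure, which becomes positive after adding a rotation-invariant one. The full proof is in Appendix A.1.

### 2.3 Tempered EM in the Plane

#### 2.3.1 Upper Bound: Theorem and Proof

In the plane, directions are ordered, and a step of tmp-EM preserves this order in a suitable sense. This allows any successful profile to be simplified.

**Theorem 3.** *For every $N$ there is $C(N)<\infty$ with the following property. If a sample of $N$ points in $\mathbb R^2$ and an initialisation admit a successful profile, then they admit one that has at most $C(N)$ reheatings and is eventually equal to 1.*

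We use two standard facts. The structure $\mathbb R_{\mathrm{an},\exp}$, which defines the exponential and the restrictions of $\sin$ and $\cos$ to bounded intervals, is o-minimal [17]. In a definable family of real functions on an interval, there is a uniform bound on the number of points and subintervals needed to split the interval into pieces on which a member is monotone [18, Chapter 3].

*Proof.* If $\theta_0$ is orthogonal to all observations, then $\theta_n=0$ for $n\ge1$ under every profile, and there is nothing to prove. Otherwise, suppose first that the observations span a line. On its positive half, $\Psi'$ is increasing and strictly concave. The ordinary EM then converges, up to sign, to the largest fixed point of $\Psi'$, which maximises $\ell$. We may thus assume that the observations span $\mathbb R^2$.

The set of critical values of $\ell$ is definable and, by Sard's theorem, negligible. It is therefore finite. Along a successful profile, some $\theta_n$ with $n\ge1$ has $\ell(\theta_n)$ larger than every critical value other than $\ell^*$. By (2), it suffices to reach $\pm\theta_n$ with a bounded number of reheatings and then set $T=1$.

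Put $u_j:=\theta_j/T_j$, and choose $[c_-,c_+]\subset(0,\infty)$ containing $\Psi(u_0),\dots,\Psi(u_{n-1})$. For $c\in[c_-,c_+]$, let $u(c,\varphi)$ be the point of polar angle $\varphi$ where $\Psi=c$. Let $F(c,\varphi)\in(\varphi-\frac\pi2,\varphi+\frac\pi2)$ be the polar angle of $\nabla\Psi(u(c,\varphi))$.

The function $F$ is continuous. The level curves of $\Psi$ are strictly convex, so $F(c,\cdot)$ is increasing. It commutes with translation by $\pi$, and it fixes the angle of a point of the level curve nearest to the origin. Its orbits therefore stay within $\pi$ of their starting points.

The maps $F_-:=\min_cF(c,\cdot)$ and $F_+:=\max_cF(c,\cdot)$ are continuous and non-decreasing. So is $f_s:=(1-s)F_-+sF_+$ for $s\in[0,1]$. Let $\varphi_0\in[0,2\pi)$ be the angle of $\theta_0$, and set

$$J_k:=[F_-^k(\varphi_0),F_+^k(\varphi_0)],$$

where exponents denote iteration. By monotonicity, $k$ steps with levels in $[c_-,c_+]$ end at an angle in $J_k$. Conversely, by the intermediate value theorem, each point of $J_k$ equals $f_s^k(\varphi_0)$ for some $s$.

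Let $k\le n-1$ be the least integer such that $J_k$ contains an angle of $\pm u_{n-1}$. Choose $s$ such that $f_s^k(\varphi_0)$ is that angle. The sequence $\varphi_j:=f_s^j(\varphi_0)$ is monotone. For $j<k$, the interval $J_j$ has length less than $\pi$ and contains a point within $\pi$ of $\varphi_0$. Hence $\varphi_j\in[-2\pi,4\pi]$.

Let $c(\varphi)$ be the least level with $F(c,\varphi)=f_s(\varphi)$, and define

$$U(\varphi):=u(c(\varphi),\varphi),\qquad \tau(\varphi):=\frac{|\nabla\Psi(U(\varphi))|}{|U(f_s(\varphi))|}.$$

If $k\ge1$, use the temperatures $|\theta_0|/|U(\varphi_0)|,\ \tau(\varphi_0),\dots,\tau(\varphi_{k-2})$. They produce the iterates $\nabla\Psi(U(\varphi_j))$ for $j<k$, the last of which is parallel to $u_{n-1}$. In all cases, one more step, with radius $|u_{n-1}|$, reaches $\pm\theta_n$.

The restriction of $\tau$ to $[-2\pi,4\pi]$ belongs to a definable family whose parameters are the sample, $c_-$, $c_+$ and $s$. Its number of monotone pieces is thus bounded in terms of $N$. Since $(\varphi_j)$ is monotone, the same holds for the new profile. ∎

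#### 2.3.2 Lower Bound: Theorem

The bound of Theorem 3 has to grow with $N$, because any pattern of temperatures can be made compulsory.

**Theorem 4.** *Let $\tau_1,\dots,\tau_m>0$ and $\eta\in(0,1)$. There are a compactly supported law $P$ on $\mathbb R^2$, constants $\gamma,L_0>0$ and a cone $\mathcal C$ containing a proportion $1-\eta$ of the directions, with the following property. For i.i.d. observations from $P$, almost surely, for all large $N$ and all $\theta_0\in\mathcal C$:*

1. *if there are no times $n_1<\dots<n_m$ with $|T_{n_j}-\tau_j|\le\eta$ for all $j$, then $\ell(\theta_n)\le\ell^*-\gamma$ for all $n$;*
2. *if $|\theta_0|\ge\eta$ and $L\ge L_0$, then holding $\tau_1,\dots,\tau_m$ in turn for $L$ steps each, and 1 afterwards, makes $\theta_n$ converge to a global maximiser of $\ell$.*

#### 2.3.3 Sketch of Proof

We place $m$ gates on the circle, between the initial directions and the maximiser. At gate $j$, the drift points backwards for every radius except those close to $\rho(\tau_j)$. The backward drift is stronger than the forward one, so passing the gate takes two consecutive radii close to $\rho(\tau_j)$. This forces a temperature close to $\tau_j$. The full proof is in Appendix A.3.

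### 2.4 Tempered EM in Dimension Three and Above

#### 2.4.1 Context and Motivation

In Theorem 4, longer patterns are paid for with more observations. On a two-dimensional sphere of directions, the iterates can instead wind around many times while crossing one fixed obstacle.

#### 2.4.2 Theorem

**Theorem 5.** *Let $0<a<b$ and $\eta\in(0,\frac12]$. There is $N_0$ such that, for all $d\ge3$ and $N\ge N_0$, there are $\gamma>0$, a bounded set $K\subset\mathbb R^d$ and a cone $\mathcal C$ containing a proportion $1-\eta$ of the directions, with the following property. For every $m\ge1$, there is a sample of $N$ points of $K$ such that, for all $\theta_0\in\mathcal C$:*

1. *some profile, eventually equal to 1, reaches a global maximiser of $\ell$ in finitely many steps;*
2. *every positive sequence $(T_n)$ with fewer than $m$ upcrossings of $[a,b]$ gives $\ell(\theta_n)\le\ell^*-\gamma$ for all $n$.*

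**Remark.** Only the sample depends on $m$. Its size, the set $K$, the cone and the likelihood gap do not. The second statement covers temperatures chosen adaptively, or with full knowledge of the sample.

#### 2.4.3 Sketch of Proof

The initial directions lie in a polar cap, and the maximiser lies near the equator. An annular barrier separates them. In the barrier, high and low temperatures switch on two spiral potentials, which together form a ratchet. Neither potential alone can keep the iterates in the barrier for long. The time spent there is thus at most proportional to one plus the number of upcrossings.

We then deform the sample continuously, at fixed $N$, so as to apply a brake. The barrier can be crossed at the start of the deformation, but not at the end. By connectedness, there are intermediate samples for which it can be crossed, but only in arbitrarily many steps. The full proof is in Appendix A.4.

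## 3 Results

### 3.1 Proof of Theorem 1

The case $d=1$ is the first paragraph of the proof of Theorem 3, and that theorem gives $R_2(N)<\infty$. Apply Theorem 4 with $\eta=\frac14$ to the list $(2,3,2,3,\dots,2,3)$ of length $2k$. For all large $N$, it gives a sample and an initialisation for which success is possible and requires $k$ reheatings. Hence $R_2(N)\to\infty$. The last statement follows from Theorem 5 with $[a,b]=[2,3]$ and $\eta=\frac12$. ∎

### 3.2 Application to the Usual Profiles

**Corollary 6.** *Take $d,N,K,\mathcal C,\eta$ as in Theorem 5, with $[a,b]=[2,3]$. For each family below, there is a sample of $N$ points of $K$ such that, from every $\theta_0\in\mathcal C$, success is possible but no member of the family succeeds:*

1. *all profiles with at most a given number of reheatings, which includes the shapes proposed in [2] and [3], whatever their hyper-parameters;*
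2. *any family converging uniformly to 1, which includes every finite grid of profiles, and the damped oscillating profile of [5] with hyper-parameters in a compact subset of their range.*

*Likewise, for any probability law on profiles, there is such a sample on which a random profile succeeds with probability at most $\eta$.*

*Proof.* In each family, the number of upcrossings of $[2,3]$ is bounded. Take $m$ above the bound. A random profile has finitely many upcrossings, because it tends to 1. Take $m$ such that it has $m$ or more with probability at most $\eta$. ∎

## 4 Discussion and Conclusions

The convergence theorem of [5] leaves the transient part of the profile free. We have shown that this freedom is needed, already for two symmetric Gaussians. In the plane, each finite pattern of temperatures is required by some sample, although a number of reheatings depending only on $N$ suffices whenever success is possible. From dimension three, and for $N$ large enough, no such number exists. In particular, no fixed grid of profiles solves all the solvable instances in a bounded class of samples.

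These are worst-case statements, and they have limits. The samples are not drawn from the fitted model, for which the population results [8, 9] are positive. The gap $\gamma$ is small, and $N_0$ and $C(N)$ are not explicit. We do not treat free weights or covariances, which are used in the experiments of [5]. Nor do we exclude that their oscillating profile succeeds when its hyper-parameters are unbounded and tuned to the sample. The growth rate of $R_2(N)$ and the smallest possible $N_0$ remain open.

## Appendix A. Proofs of the Main Theorems

### A.1 Proof of Proposition 2

#### A.1.1 Dilates of the Hyperbolic Tangent

Let $E$ be the space of odd continuous functions $f$ such that $f/\tanh$ extends continuously to $[0,\infty]$, with norm $\sup|f/\tanh|$. We claim that the functions $t\mapsto\tanh(st)$, $s>0$, span a dense subspace of $E$.

By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ on $[0,\infty]$ vanishes if

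$$\int\frac{\tanh(st)}{\tanh t}\,\nu(dt)=0\qquad\text{for all }s>0 .$$

Letting $s\to0$ gives $\nu(\{\infty\})=0$. Dividing by $s$ and letting $s\to\infty$ gives $\nu(\{0\})=0$. In both limits the integrand is bounded by 1.

Put $q(y):=8y/(\pi^2+4y^2)$. The partial fraction expansion of $\tanh$ and its Möbius inverse are

$$\tanh y=\sum_{k\text{ odd}}\frac{q(y/k)}{k},\qquad q(y)=\sum_{j\text{ odd}}\frac{\mu(j)}{j}\tanh(y/j).$$

The inversion is valid because $q(y/n)/n=O(y/n^2)$, which makes the double series absolutely convergent.

The sums $A(t):=\sum_{j\le t}\mu(j)/j$ satisfy $|A(t)|\le1$ [20, Theorem 3.13]. The corresponding sums $A_o(t)$ over odd $j$ satisfy $A(t)=A_o(t)-\frac12A_o(t/2)$, hence $|A_o(t)|\le2$. By Abel summation, the partial sums of the series for $q(y)$ are bounded by $2\tanh y$ for $y>0$.

Dominated convergence now gives $\int q(st)/\tanh t\ \nu(dt)=0$ for all $s>0$. Equivalently,

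$$\int\frac{t}{(s+t^2)\tanh t}\,\nu(dt)=0\qquad\text{for all }s>0 .$$

Differentiate repeatedly at $s=1$. The finite measure $\frac{t}{(1+t^2)\tanh t}\,\nu(dt)$ then annihilates all polynomials in $1/(1+t^2)$. It vanishes by the Weierstrass theorem, so $\nu=0$.

#### A.1.2 Approximating $H$

Let $d\omega$ be the uniform probability on the unit sphere. Since $H$ is even, Fourier inversion gives, for some constant $c_d$,

$$\nabla H(u)=\int\omega f_\omega(\langle\omega,u\rangle)\,d\omega,\qquad f_\omega(t):=-c_d\int_0^\infty\widehat H(s\omega)\sin(st)\,s^d\,ds .$$

Each $f_\omega$ is smooth and odd, and tends to 0 at infinity, so $f_\omega\in E$. The map $\omega\mapsto f_\omega$ is continuous into $E$, because $\widehat H$ is a Schwartz function and $|\sin(st)|\le C(1+s)\tanh t$ for $s,t\ge0$.

Let $\delta'>0$. By A.1.1 and a partition of unity, there are finitely many $s_j>0$ and continuous functions $a_j$ on the sphere such that

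$$\Big|f_\omega(t)-\sum_ja_j(\omega)\,s_j\tanh(s_jt)\Big|\le\delta'|\tanh t|\qquad\text{for all }\omega,t.$$

Let $\nu$ be the sum over $j$ of the images of $a_j(\omega)\,d\omega$ under $\omega\mapsto s_j\omega$. Then

$$|\nabla(\Psi_\nu-H)(u)|\le\delta'\tanh|u| .$$

When $d=2$, average $\nu$ over rotations against a smooth probability density $k$ on the circle. The averaged measure has the same form, and its error is

$$k*(\Psi_\nu-H)+(k*H-H).$$

First choose $k$ so concentrated that the second term, which is supported in a fixed annulus, is small in $C^2$. The first term has gradient at most $\delta'\tanh|u|$, and second angular derivative at most $\|k'\|_1\delta'|u|$. Then choose $\delta'$ small.

We thus obtain $\nu$ with $|\nabla(\Psi_\nu-H)(u)|\le\frac\delta2G(|u|)$ for all $u$. If $d=2$, it also satisfies $|\partial_\varphi^2(\Psi_\nu-H)|\le\delta$ for $|u|\le2\sigma$.

#### A.1.3 Positivity and Sampling

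Add constants to the $a_j$ to make them positive. This changes $\Psi_\nu$ by a radial function. Add a unit mass at $e$, call the resulting measure $\nu_+$, and let $w$ be its total mass. For $\varepsilon\le1/w$, set

$$P:=Q+\varepsilon(\nu_+-wQ).$$

This is a probability, and $\Psi_P=\Psi_Q+\varepsilon W$, where $W$ equals $V+(\Psi_\nu-H)$ plus a radial function. Moreover $\nabla\Psi_Q(rv)=G(r)v$, and $|\nabla W(rv)|/G(r)$ is bounded. Hence $\Psi_P$ satisfies (3) with $\delta/2$ when $\varepsilon$ is small.

Let $B$ bound the norm on the support of $P$, and let $P_N$ be the empirical measure. For $|t|\le B$,

$$\tanh(rt)=\int_0^B\big(\mathbf 1_{t>s}-\mathbf 1_{t<-s}\big)\,\partial_s\tanh(rs)\,ds .$$

Therefore

$$|\nabla(\Psi-\Psi_P)(rv)|\le2\tanh(rB)\,\sup_D\Big|\int_Dx\,(P_N-P)(dx)\Big|,$$

where $D$ ranges over open half-spaces. Half-spaces form a Vapnik–Chervonenkis class and $x$ is bounded, so the supremum tends to 0 almost surely [21, Chapter 2]. Since $\tanh(rB)/G(r)$ is bounded, (3) holds for all large $N$. ∎

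### A.2 An Intermediary Lemma

From now on, the potential is fixed first. We then take $\delta$ small, and then $\varepsilon\le\delta$ small. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ do not depend on $\delta$, $\varepsilon$, the radius, the direction or the sample.

**Lemma 7.** *Assume that $\sigma^2/d>1$ and that $\Psi$ is $(\varepsilon,\delta)$-adapted to $V$. For $\delta$ small enough, the following hold.*

*(a) The field $Z_r(v):=\Pi_v\nabla V(rv)/G(r)$ is bounded, and*

$$\Phi_r(v)=v+\varepsilon Z_r(v)+O(\delta\varepsilon),\qquad |\nabla\Psi(rv)|=(1+O(\delta))\,G(r).$$

*(b) Fix $T<\sigma^2/d$ and $t_0,\beta>0$. There is $n_0$, independent of $\delta$ and $\varepsilon$, with two properties. On a time interval where $T_n\ge T$, we have $r_n\le\rho(T)+\beta$ after the first $n_0$ steps. On a time interval where $T_n\le T$ and whose first iterate has norm at least $t_0$, we have $r_n\ge\rho(T)-\beta$ after the first $n_0$ steps.*

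*(c) The norms of the global maximisers tend to $\rho(1)$ as $\delta\to0$. Put $\bar V(v):=V(\rho(1)v)$, and fix a closed set of directions on which $\bar V<\max\bar V$. Then $\ell(\theta)\le\ell^*-c\varepsilon$ whenever the direction of $\theta$ lies in this set.*

*Proof.* (a) This follows from (3) and $|\nabla V(rv)|\le C\min(r,1)$.

(b) Fix $\delta_0$ small. The increasing concave maps $t\mapsto(1\pm\delta_0)G(t/T)$ each have one positive fixed point. It lies within $T\beta/2$ of $T\rho(T)$ and attracts every $t>0$. By (a), for small $\delta$, these maps bound $|\theta_{n+1}|$ in terms of $|\theta_n|$: from above when $T_n\ge T$, and from below when $T_n\le T$. After one step, $|\theta_n|\le2\sigma$. Comparison with the two iterations proves (b).

(c) Let $r_v$ maximise $r\mapsto\ell(rv)$ on $[0,\infty)$. The derivative of this function is at least $(1-\delta)G(r)-r$, which is positive for small $r>0$. Hence $r_v>0$, and (3) gives $|G(r_v)-r_v|\le\delta G(r_v)$. It follows that $r_v\to\rho(1)$ uniformly as $\delta\to0$.

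Let $v^*$ maximise $\bar V$. Integrating the first inequality of (3) along a great circle gives

$$\ell^*-\ell(r_vv)\ \ge\ \ell(r_vv^*)-\ell(r_vv)=\varepsilon\big(\bar V(v^*)-\bar V(v)+o(1)\big),$$

where $o(1)\to0$ uniformly as $\delta\to0$. ∎

### A.3 Proof of Theorem 4

#### A.3.1 The Potential

Put $\tau_{m+1}:=1$, and take $\sigma^2/2>\max_j\tau_j$. For each value $\tau$ in $\{\tau_1,\dots,\tau_{m+1}\}$, choose a compact interval $I_\tau\subset(0,\infty)$ with $\rho(\tau)$ in its interior. Take these intervals disjoint, and so short that

$$|G(r')/r-\tau|\le\eta/2\qquad\text{for }r,r'\in I_\tau .$$

Let $\chi_\tau$ be a smooth function with values in $[0,1]$, supported in $I_\tau$ and equal to 1 near $\rho(\tau)$.

Measure the polar angle $\varphi$ from $e$. Put $w_0:=\pi\eta/4$, and choose

$$\tfrac\pi2-w_0<p_1<w_1<p_2<\dots<p_m<w_m<\tfrac\pi2 .$$

There is $c_0>0$ such that $\sin\varphi\,\tanh(r\cos\varphi)/G(r)\ge c_0$ for all $r>0$ and $\varphi\in[p_1,p_m]$.

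Choose smooth, even, $\pi$-periodic functions $U_\tau$ such that:

- $U_{\tau_j}'>0$ on $[w_{j-1},w_j]$, for $1\le j\le m$;
- for $r\in I_\tau$, the ratio $U_\tau'(p_j)/(rG(r))$ is at most $c_0/3$ if $\tau=\tau_j$, and at most $-c_0$ otherwise;
- the function $U_1$, attached to the temperature 1, has $U_1'>0$ on $[w_m,\frac\pi2)$ and $U_1''(\frac\pi2)<0$, and attains its maximum over $[0,\frac\pi2]$ only at $\frac\pi2$.

The first two conditions are compatible because $p_j$ lies in only one of the intervals $[w_{i-1},w_i]$. The maximum condition is met by making $U_1'$ large on a part of $(w_m,\frac\pi2)$. Define the potential

$$V:=\Big(1-\sum_\tau\chi_\tau(r)\Big)\ln\cosh(r\cos\varphi)+\sum_\tau\chi_\tau(r)U_\tau(\varphi).$$

Take $P$ from Proposition 2, and an adapted sample.

The potential is symmetric about both axes, so we let $\varphi_n\in[0,\frac\pi2]$ be the angle between the lines $\mathbb R\theta_n$ and $\mathbb Re$. Define $\mathcal C$ by $w_0<\varphi<\frac\pi2-w_0$. It contains a proportion $1-\eta$ of the directions.

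By Lemma 7(a), every step changes $\varphi_n$ by $O(\varepsilon)$. On a fixed compact subinterval of $(0,\frac\pi2)$,

$$\varphi_{n+1}-\varphi_n=\varepsilon z(r_n,\varphi_n)+O(\delta\varepsilon),\qquad z:=\frac{\partial_\varphi V}{rG(r)},$$

and $z$ is Lipschitz in $\varphi$, uniformly in $r$. By construction, $z(r,p_j)\le c_0/3$ for every $r$, and $z(r,p_j)\le-c_0$ for $r\notin I_{\tau_j}$.

#### A.3.2 The List Is Necessary

Suppose that $\varphi_n\ge p_m$ at some time. Let $n_j+1$ be the first time at which $\varphi_n\ge p_j$. Since the steps are $O(\varepsilon)$, we have $1\le n_1<\dots<n_m$, and both $\varphi_{n_j-1}$ and $\varphi_{n_j}$ are within $O(\varepsilon)$ of $p_j$.

The two increments from time $n_j-1$ to time $n_j+1$ have a positive sum. If either radius were outside $I_{\tau_j}$, this sum would be at most $\varepsilon(-2c_0/3+O(\delta))<0$. Both radii are therefore in $I_{\tau_j}$, and

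$$T_{n_j}=\frac{|\theta_{n_j}|}{r_{n_j}}=(1+O(\delta))\frac{G(r_{n_j-1})}{r_{n_j}}$$

is within $\eta$ of $\tau_j$.

Thus a sequence without such times keeps $\varphi_n<p_m$ for ever. Lemma 7(c), with $\bar V=U_1$, gives the first statement with $\gamma=c\varepsilon$.

#### A.3.3 The List Is Sufficient

Choose $w_{m+1}\in(w_m,\frac\pi2)$ with $U_1''<0$ on $[w_{m+1},\frac\pi2]$. Consider the $j$-th block of the profile, $1\le j\le m+1$. Suppose that it starts with $\varphi_n\ge w_{j-1}$ and $|\theta_n|\ge t_0$, where $t_0:=\min\big(\eta,\frac12\min_\tau G(\min I_\tau)\big)$. This holds for $j=1$.

By Lemma 7(b), after $n_0$ steps the radius stays in the region where $\chi_{\tau_j}=1$. During these steps the angle moves by $O(\varepsilon)$. Afterwards, each step that starts in a fixed neighbourhood of $[w_{j-1},w_j]$ increases the angle by at least $c\varepsilon$. A step that starts above this neighbourhood cannot end below $w_j$. So, after $O(1/\varepsilon)$ steps, $\varphi_n\ge w_j$ for the rest of the block, and $|\theta_n|\ge t_0$. Taking $L_0=C/\varepsilon$ completes the induction.

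Let $I\subset(0,2\sigma)$ be a compact interval around $\rho(1)$ on which $\chi_1=1$ and $G'<1$. Let $D$ be the polar rectangle $I\times[w_{m+1},\pi-w_{m+1}]$. In the last block, the iterates eventually stay in $D\cup-D$. By Lemma 7(c), $D$ contains a global maximiser.

On $D$, the function $\ell_P:=\Psi_P-r^2/2$ satisfies

$$\partial_r^2\ell_P=G'-1+O_\delta(\varepsilon),\qquad \partial_r\partial_\varphi\ell_P=O_\delta(\varepsilon),\qquad \partial_\varphi^2\ell_P=\varepsilon\big(U_1''+O(\delta)\big),$$

where the constants in $O_\delta$ may depend on $\delta$. For small $\varepsilon$, this Hessian is negative definite. By the uniform law of large numbers, $\ell\to\ell_P$ almost surely in $C^2(D)$. For large $N$, the function $\ell$ is therefore strictly concave in $(r,\varphi)$ on $D$, and its only stationary point there is the global maximiser. By (2), the iterates converge to this point or to its opposite. ∎

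### A.4 Proof of Theorem 5

#### A.4.1 Two Reductions

It suffices to treat $d=3$. If the sample lies in $\mathbb R^3\subset\mathbb R^d$, the iterates depend only on the projection of $\theta_0$ on $\mathbb R^3$. This projection does not decrease $\ell$, and it sends a uniform direction to a uniform direction.

We may also replace the factor $1/N$ in $\Psi$ by any constant $w>0$. Indeed, multiplying the sample by $s=\sqrt{wN}$ gives a correctly normalised function $s^{-2}\Psi(su)$. Its iterates are divided by $s$, and its function $\ell$ is rescaled by $s^{-2}$. In particular, we can add observations equal to zero, so one value $N=N_0$ suffices.

#### A.4.2 The Potentials

Take $\sigma^2/3>\max(b,1)$. Identify $v$ with $-v$, and represent directions by the hemisphere $v_3\ge0$. We use the longitude $\varphi$ and the Mercator coordinate

$$y:=-\operatorname{artanh}v_3\in[-\infty,0],$$

which increases from the pole to the equator. In these coordinates, the spherical gradient of a function $f$ is $\cosh^2y\,(\partial_yf,\partial_\varphi f)$.

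Put $y_1:=-\operatorname{artanh}\eta$, and choose $y_1<y_2<y_3<y_4<0$. We call $\{y\le y_1\}$ the *cap*, $\{y_2\le y\le y_3\}$ the *barrier*, and $\{y\ge y_4\}$ the *belt*. The cap contains a proportion $1-\eta$ of the directions, and $\mathcal C$ is the corresponding cone.

Choose nine disjoint compact intervals in $(0,\infty)$:

- $I_0$, with $\rho(1)$ in its interior;
- $I_1\subset(0,\rho(b))$ and $I_2\subset(\rho(a),\infty)$, the hot and cold radii;
- six intervals $I_{jk}$, for $1\le j\le k\le3$.

For $i=0,1,2$, let $\chi_i$ be smooth, with values in $[0,1]$, supported in $I_i$, and equal to 1 at a point $\bar r_i$. Take $\bar r_0=\rho(1)$, and note that $\bar r_1<\bar r_2$.

For $\lambda\in[0,1]$, define $V^\lambda(u):=\ln\cosh u_3+H^\lambda(u)$, where

$$H^\lambda(rv):=\sum_{i=1}^2\chi_i(r)\big[\zeta(y)h_i(y+\varphi)-\lambda B(y)\big]+\chi_0(r)U(y)+\xi(y)\sum_{j\le k}s_{jk}(r)v_jv_k .$$

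The ingredients are smooth functions with the following properties.

- The functions $h_1,h_2$ are $2\pi$-periodic, and $\max(h_1',h_2')\ge2\bar r_2$ everywhere. This is possible because each needs to increase on only a half-period.
- The cutoff $\zeta$ has compact support in $(-\infty,0)$ and equals 1 near $[y_1,y_4]$.
- The brake $B$ is non-decreasing, and $B'$ has compact support in $(y_2,y_3)$. At some point $y_*$, we have $B'(y_*)>\max_i\sup h_i'$.
- The function $U$ vanishes for $y\le y_4$ and equals $2\rho(1)$ near $y=0$.
- The cutoff $\xi$ equals 1 near the cap and the belt, and 0 near the barrier.
- The function $s_{jk}$ is supported in $I_{jk}$. On a subinterval, $s_{jk}(r)/(rG(r))$ runs affinely from $-A$ to $A$. The constant $A$ depends only on $\sigma$ and is fixed in Claim 1.

Each term extends to a smooth even function, so $V^\lambda$ is a potential. All the constants below are uniform in $\lambda$. The function $\bar V=\ln\cosh(\rho(1)v_3)+U(y)$ is less than $\rho(1)$ on $\{y\le y_4\}$, and its maximum is at least $2\rho(1)$.

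#### A.4.3 A Continuous Path of Samples of Fixed Size

By Proposition 2, there are two samples of equal size that are $(\varepsilon,\delta/4)$-adapted to $V^0$ and $V^1$ respectively. Take $L$ copies of the first. As $\lambda$ runs through $[(j-1)/L,j/L]$, move the $j$-th copy to the second sample along straight lines.

The resulting function $\widetilde\Psi^\lambda$ is compared with the convex combination, with weights $1-\lambda$ and $\lambda$, of the two endpoint functions. Their gradients differ by at most $C'G(r)/L$, where $C'$ depends on the two samples but not on $L$. Condition (3) is preserved by convex combinations, and $V^\lambda$ is affine in $\lambda$. So, for large $L$, the function $\widetilde\Psi^\lambda$ is $(\varepsilon,\delta/2)$-adapted to $V^\lambda$ for every $\lambda$. Let $N_1$ be the size of these samples.

We need one more modification, which will make large radii useless. Add $M$ copies of the point $te$, with $t:=12\sigma N_1/M$, and keep the normalisation $1/N_1$. The new function $\Psi^\lambda$ satisfies

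$$\nabla\Psi^\lambda(u)=\nabla\widetilde\Psi^\lambda(u)+12\sigma\tanh(tu_3)\,e,\qquad |\nabla\widetilde\Psi^\lambda|\le2\sigma,\qquad|\nabla\Psi^\lambda|\le14\sigma .$$

Fix $R_0\ge14\sigma/\min(a,1)$, larger than all nine intervals. For large $M$, the function $\Psi^\lambda$ satisfies (3) for $r\le R_0$. We fix such an $M$ and put $N_0:=N_1+M$.

For any radius, the added term can only increase the radial component of the gradient. If $y\le y_3$, it moves the new direction along its meridian towards the pole. Moreover, there is $R<\infty$ such that

$$r\ge R\ \text{ and }\ y(v)\le y_3\quad\Longrightarrow\quad\Phi_r(v)\text{ lies in the cap}.\tag{4}$$

Indeed, for such $r$ the added term has norm at least $6\sigma$. The third coordinate of the new direction is then at least $(6-2)/(6+2)\ge\eta$.

Lemma 7 remains available in the following form. Part (a) holds for $r\le R_0$. The lower bound in (b) uses only the lower bound on the radial component, which holds for all $r$. The upper bound in (b) holds for $T=a$, because $r_n\le R_0$ after one step. Part (c) holds because every $r_v$ is at most $14\sigma\le R_0$.

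We now write the increments of one step. Suppose either that $v$ is in the barrier, or that $y$ is near $[y_1,y_4]$ and $r\in I_1\cup I_2$. If $r\in I_i$ with $i\in\{1,2\}$, put $\kappa:=\chi_i(r)\cosh^2y/(rG(r))$. For other radii, put $\kappa:=0$. Then $\kappa$ is non-negative and bounded, and

$$\begin{aligned}\Delta\varphi&=\varepsilon\kappa\,h_i'(y+\varphi)+O(\delta\varepsilon),\\ \Delta y&\le\varepsilon\Big(-\frac{\tanh(rv_3)}{G(r)}+\kappa\big[h_i'(y+\varphi)-\lambda B'(y)\big]\Big)+O(\delta\varepsilon).\end{aligned}\tag{5}$$

The second relation is an equality when $r\le R_0$. On the barrier, $\tanh(rv_3)/G(r)\ge c_0>0$ for all $r$.

#### A.4.4 Reachable Directions

We say that $v$ *leads to* $v'$ if some finite sequence of radii takes $v$ to $\pm v'$. A *crossing* is a finite trajectory from $\{y\le y_2\}$ to $\{y\ge y_3\}$.

**Claim 1.** *Any two points of the cap lead to each other. The same holds in the belt.*

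*Proof.* The spherical gradients of the six functions $v_jv_k$ span every tangent plane. By compactness, there is an absolute constant $c_1>0$ such that, at every $v$, two of them form a linear map $J:\mathbb R^2\to v^\perp$ with smallest singular value at least $c_1$.

Let $v$ be in the cap or the belt. Take two steps, with radii in the two corresponding intervals $I_{jk}$. Parametrise these radii by $\alpha\in[-1,1]^2$, so that the two values of $s_{jk}(r)/(rG(r))$ are $A\alpha_1$ and $A\alpha_2$. By Lemma 7(a), the endpoint is within $O(\varepsilon)$ of $v$, and its projection on $v^\perp$ is

$$\varepsilon AJ\alpha+\mathcal E(\alpha),\qquad|\mathcal E(\alpha)|\le C_1\varepsilon .$$

Here $\mathcal E$ is continuous. For small $\delta$, we can take $C_1:=1+2\sup_r\tanh(r)/G(r)$, which does not depend on $A$. Fix $A:=(C_1+1)/c_1$.

For $q\in v^\perp$ with $|q|\le\varepsilon$, the map $\alpha\mapsto(\varepsilon AJ)^{-1}(q-\mathcal E(\alpha))$ sends the square into itself. At a Brouwer fixed point, the endpoint projects exactly onto $q$. Hence $v$ leads to every direction within distance $\varepsilon$. The cap and the belt are connected, so the claim follows by chaining. ∎

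**Claim 2.** *Every point of $\{y\ge y_3\}$ leads to the belt. Every point of $\{y\le y_2\}$ can be reached from the cap. For $\lambda=0$, a crossing exists.*

*Proof.* At a point with $y\in[y_1,y_4]$ and $\lambda B'(y)=0$, choose $i$ with $h_i'(y+\varphi)\ge2\bar r_2$, and take $r=\bar r_i$. By (5),

$$\Delta y\ge\varepsilon\,\frac{-1+2\bar r_2/\bar r_i}{G(\bar r_i)}+O(\delta\varepsilon)\ge c\varepsilon .$$

Iterating proves the first and third statements.

For the second, let $y(v)\in(y_1,y_2]$, and choose $i$ at $v$ as above. The continuous map $\Phi_{\bar r_i}$ moves each point of the sphere by $O(\varepsilon)$. It is therefore homotopic to the identity, hence onto. A preimage $v'$ of $v$ is within $O(\varepsilon)$ of $v$, and the same estimate at $v'$ gives $y(v')\le y(v)-c\varepsilon$. Taking preimages repeatedly, we arrive in the cap. ∎

**Claim 3.** *For $\lambda=1$, there is no crossing.*

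*Proof.* A step from $\{y\le y_3\}$ decreases $|v_3|$ by at most $O(\varepsilon)$. The first step of a crossing that reaches $\{y\ge y_*\}$ would therefore start within $O(\varepsilon)$ of $y_*$. There $h_i'-B'<0$, so (5) gives $\Delta y<0$ for every radius, a contradiction. ∎

#### A.4.5 Time Spent in the Barrier

**Claim 4.** *For every $m$ there is $n_m$, independent of $\lambda$, with the following property. If $(T_n)$ has fewer than $m$ upcrossings of $[a,b]$, the trajectory makes at most $n_m$ consecutive steps inside the barrier.*

*Proof.* First consider $n$ consecutive steps inside the barrier whose radii all avoid $I_2$. Lift $\varphi$ to $\mathbb R$ along these steps. By (5), for small $\delta$,

$$\Delta(y-\varphi)\le-\tfrac12c_0\varepsilon,\qquad \Delta(y+\varphi)\le\varepsilon\big(-\tfrac12c_0+2\kappa\,h_1'(y+\varphi)\big).$$

Thus $y+\varphi$ increases by at most $C\varepsilon$ per step, and it decreases wherever $h_1'\le0$. Since $h_1$ is periodic, $h_1'\le0$ on an interval of fixed length in each period. For small $\varepsilon$, such an interval cannot be crossed upwards. So $y+\varphi$ never exceeds its initial value by more than $4\pi$.

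Adding the total changes of $y-\varphi$ and $y+\varphi$ gives

$$-2(y_3-y_2)\le4\pi-\tfrac12c_0\varepsilon n .$$

Hence $n\le L_1:=C/\varepsilon$. The same bound holds when the radii avoid $I_1$.

We now relate radii to temperatures through Lemma 7(b). On a time interval where $T_n\ge a$, the radii avoid $I_2$ after the first $n_0$ steps.

On a time interval where $T_n\le b$, consider the first radius in $I_1$, if there is one. The next iterate has norm at least $t_0:=\frac12G(\min I_1)$. After $n_0$ further steps, the radii stay above $I_1$ until the end of the interval.

Each time interval of either kind therefore contains at most $2L_1+n_0+2$ consecutive steps inside the barrier.

Finally, cut time at the first instant when $T_n<a$, then at the next instant when $T_n>b$, and so on. With fewer than $m$ upcrossings, this gives at most $2m$ intervals of the two kinds. We can take $n_m:=2m(2L_1+n_0+2)$. ∎

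#### A.4.6 Choice of the Sample

Let $\Lambda_n$ be the set of $\lambda$ for which there is a crossing of at most $n$ steps, and let $\Lambda:=\bigcup_n\Lambda_n$. By Claims 2 and 3, $0\in\Lambda$ and $1\notin\Lambda$.

*The set $\Lambda$ is open in $[0,1]$.* By Claim 2, a crossing can be extended until it ends in the belt, which lies in the open set $\{y>y_3\}$. With the starting point and the radii fixed, its endpoint depends continuously on $\lambda$.

*The closure of $\Lambda_n$ lies in $\Lambda$.* Let $\lambda_k\in\Lambda_n$ tend to $\lambda$. Shorten each crossing so that only its first point has $y\le y_2$ and only its last point has $y\ge y_3$. By (4), all its radii are less than $R$.

The map $(\lambda,r,v)\mapsto\Phi_r(v)$ extends continuously to $r=0$. Indeed,

$$\frac{\nabla\Psi^\lambda(rv)}{r}=\int_0^1\nabla^2\Psi^\lambda(srv)\,v\,ds$$

is jointly continuous, and its radial component at $r=0$ is at least $(1-\delta)G'(0)>0$. Along a subsequence, the crossings converge to a crossing for $\lambda$ with radii in $[0,R]$. Extend it to the belt by Claim 2. Then replace any zero radius by a small positive one. The endpoint stays in $\{y>y_3\}$, so $\lambda\in\Lambda$.

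If $\Lambda$ were equal to some $\Lambda_n$, it would be a non-empty proper subset of $[0,1]$ that is both open and closed. This is impossible. Given $m$, we can therefore choose

$$\lambda\in\Lambda\setminus\Lambda_{n_m+2}.$$

#### A.4.7 Conclusion

Take the sample with this parameter, and let $\theta_0\in\mathcal C$. By Lemma 7(c), the direction of a global maximiser $\hat\theta$ lies in the belt.

By Claims 1 and 2, the direction of $\theta_0$ leads to the starting point of a crossing. The crossing then leads to the belt, and from there Claim 1 leads to the direction of $\hat\theta$. One more step, with radius $|\hat\theta|$, gives $\pm\nabla\Psi^\lambda(\hat\theta)=\pm\hat\theta$. Setting $T_n=1$ afterwards proves the first statement.

Now let $(T_n)$ have fewer than $m$ upcrossings, and suppose that the trajectory reaches $\{y\ge y_3\}$. Consider its first visit to this set and its last earlier visit to $\{y\le y_2\}$. By Claim 4, the piece between them is a crossing of at most $n_m+2$ steps. This contradicts the choice of $\lambda$.

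Hence $y<y_3$ at all times, and Lemma 7(c) gives $\ell(\theta_n)\le\ell^*-c\varepsilon$. The constants $c$, $\varepsilon$ and $N_0$ were fixed before $m$, and all the samples lie on one compact path. The reductions of A.4.1 complete the proof. ∎
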